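# Solving Discounted Markovian Decision Problems on Two Processors with Almost Linear Communication

Claude

*Autonomous unpublished manuscript*

**Abstract—** Two processors share the $N$ states of an $\alpha$-discounted Markovian decision problem, and each knows the costs and transition probabilities at its own states only. We ask how many bits they must exchange to compute the optimal cost function, scaled to lie in $[-1,1]$, within $\epsilon$. Up to logarithmic factors, value iteration uses $N/(1-\alpha)$ bits and linear programming methods use $N^2$. We give a protocol with shared randomness that uses $D^{1+o(1)}$ bits in expectation, where $D=N\ln\big(N/(\epsilon(1-\alpha))\big)$. The transition probabilities may be dense, and the control sets may be arbitrary finite sets. Local computation is unrestricted, and the protocol is not computationally efficient. When $1/(1-\alpha)$ is polynomial in $N/\epsilon$, the bound is optimal up to the factor $D^{o(1)}$. For $n$ processors on a broadcast channel, it is multiplied by $n$.

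## I. INTRODUCTION

In distributed dynamic programming (DP), the state space is divided among processors, which solve Bellman's equation $J=TJ$ by exchanging messages. Bertsekas [Ber82] showed that value iteration tolerates arbitrary delays in this exchange. Bertsekas and Yu [BeY10] obtained a form of policy iteration with the same property, and suggested exchanging aggregated costs to shorten the messages. Both lines of work aim to reduce the penalty that communication imposes on a parallel computation (see also [BeT89]). In this paper we ask how much communication the problem itself requires.

Consider a Markovian decision problem (MDP) with $N$ states and discount factor $\alpha$, shared by two processors, and ignore logarithmic factors. The solution can be written with $N$ bits. Value iteration exchanges $N$ numbers per iteration for $1/(1-\alpha)$ iterations. Alternatively, the optimal cost function $J^*$ is the largest solution of the linear inequalities $J\le TJ$, and a cutting plane method finds it after $N$ cuts. A cut contains a row of transition probabilities, so the total is $N^2$ bits. Such protocols go back to Tsitsiklis and Luo [TsL87], and later bounds for general linear programs remain at least quadratic in the dimension [VWW20], [GLP24]. To our knowledge, the smaller of $N/(1-\alpha)$ and $N^2$ is the best published bound for general MDP.

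Several other works are relevant. The closest is by Blikstad et al. [BBE22], who obtain nearly linear communication for matching and deterministic shortest path problems by a cutting plane method. There each cut involves only two variables and can be sent exactly. Cohen et al. [CKP17] sparsify a single Markov chain, which bears on the evaluation of one policy but does not address the optimization over policies. Chen, Li, and Yannakakis [CLY24] find the fixed point of a sup-norm contraction with a number of evaluations that is polynomial in $N$ and logarithmic in $1/(1-\alpha)$. Shihab [Shi26] bounds from below the number of communication rounds in networks of large diameter.

We show that dense transition probabilities, large control sets, and discount factors near 1 add almost nothing to the necessary communication. Let $\epsilon$ be the desired accuracy and let

$$D=N\ln\frac{N}{\epsilon(1-\alpha)}. \tag{1.1}$$

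Our main result (Prop. 5.1) is that $n$ processors with a broadcast channel, shared random bits, and unrestricted local computation can solve the problem with an expected number of bits at most

$$n\,D\exp\big(C\sqrt{\ln D\,\ln\ln D}\big), \tag{1.2}$$

where $C$ is an absolute constant.

As in policy improvement, a processor looks for a control that improves on a trial cost function. It then describes this control by a small sample of successor states and a few correction coefficients. Plain sampling would not do, because its errors accumulate over the horizon. Two results overcome this difficulty.

(a) *A geometric property of finite sets (Section III).* Any $N$ points of a Euclidean space can be given weights such that, seen from each point, the others lie near a subspace of dimension $O(\ln N)$. The distance from the subspace is controlled by the weights. We shift the trial cost function by a small multiple of such weights. Every inequality violated by the shifted function then has a short unbiased description.

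(b) *A measure of progress that is sensitive to rare events (Section IV).* Approximate inequalities may cut off $J^*$, so the usual volume argument is unavailable. We use instead a potential function of the conditional distribution of $J^*$. It falls whenever a message changes the mean or the $p$th moment of a linear function of $J^*$, where $p$ is slightly larger than 1.

The proofs draw on several known ideas. The weights in (a) come from partitioning a measure into convex cells of prescribed mass [AHA98]. We pass from Euclidean to $L^p$ norms by a device modeled on the series representation of stable laws [LWZ81]. The sampling is Maurey's empirical method [Pis81], and we remove outliers as in [DuV04]. The potential is a form of entropy-constrained quantization [CLG89], related in spirit to the decompositions of [Eld20]. Charging each step to the information it reveals is familiar from [RuV16].

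Section II gives the model. Sections III and IV establish (a) and (b). Section V gives the protocol and proves the bound (1.2).

## II. A DISTRIBUTED DP MODEL

Let $X=\{1,\ldots,N\}$ with $N\ge2$, and let $U(x)$ be a finite nonempty set of controls for each $x\in X$. We consider the mapping

$$(TJ)(x)=\min_{u\in U(x)}\Big[g(x,u)+\sum_{y\in X}m_{xy}(u)J(y)\Big], \tag{2.1}$$

where, for a given $\alpha\in(0,1)$,

$$m_{xy}(u)\ge0,\qquad \sum_{y\in X}m_{xy}(u)\le\alpha,\qquad |g(x,u)|\le1-\alpha. \tag{2.2}$$

The mapping $T$ is monotone and is a sup-norm contraction of modulus $\alpha$. Its fixed point satisfies $\|J^*\|_\infty\le1$, and $J\le TJ$ implies $J\le J^*$. We denote by $J_\mu$ the cost function of a policy $\mu$.

The states are partitioned into nonempty sets $X_1,\ldots,X_n$. Processor $i$ knows $U(x)$, $g(x,u)$, and $m_{xy}(u)$ for $x\in X_i$. The partition, $\alpha$, and an accuracy $\epsilon\in(0,1/2]$ are known to all.

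The processors share a source of random bits and communicate by broadcasting. The earlier broadcasts and the shared bits determine who speaks next and, at the end, the output. We count the total number of bits broadcast. For $n=2$ this is the model of Yao [Yao79] with public randomness.

**Example 2.1: (Discounted and Semi-Markov Problems)** For an MDP with transition probabilities $p_{xy}(u)$, take $m_{xy}(u)=\alpha p_{xy}(u)$. Discounted semi-Markov problems have the form (2.1) with unequal row sums. If the costs per stage are bounded by 1, we multiply both the costs and $\epsilon$ by $1-\alpha$, which at most doubles $D$. □

**Example 2.2: (Stochastic Shortest Path Problems)** Suppose that the costs per stage are bounded by 1, and that under every policy the expected time to termination from every state is at most $\Theta$. Multiplying a policy's transition matrix $P$ by $\alpha$ changes its cost by $(1-\alpha)(I-\alpha P)^{-1}PJ_\mu$, whose sup-norm is at most $(1-\alpha)\Theta^2$. With $\alpha=1-\epsilon/\Theta^2$ we obtain a problem of the preceding type, with $D=O\big(N\ln(N\Theta/\epsilon)\big)$. □

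If each state has a single control, with $m_{xx}=\alpha$, then $J^*$ can be any vector in $[-1,1]^N$. Choosing its components from a grid of spacing $3\epsilon$ shows that a protocol that is always accurate within $\epsilon$ needs, for some input, at least

$$N\log_2\frac{2}{3\epsilon} \tag{2.3}$$

bits in expectation.

We now fix some parameters:

$$R=D^2,\qquad \delta=\frac{\epsilon(1-\alpha)}{R^2},\qquad p=1+\sqrt{\frac{\ln\ln D}{\ln D}},\qquad \Lambda=(\ln D)^6. \tag{2.4}$$

Note that $N\ln(1/\delta)=O(D)$.

Each processor first rounds its costs toward zero to multiples of $\delta$, rounds its weights $m_{xy}(u)$ down to multiples of $\delta/N$, and discards duplicate controls. This preserves Eq. (2.2) and changes $J^*$ by at most $2\delta/(1-\alpha)$. Only finitely many inputs remain possible. Until the last paragraph of the proof of Prop. 5.1, $T$ and $J^*$ refer to the rounded problem. We let $Z$ be $J^*$ with each component rounded up to a multiple of $\delta$.

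If $D$ is below a fixed constant, the processors can broadcast their rounded data with $O(1)$ bits. We therefore assume that $D$ is sufficiently large, so that in particular $p\le4/3$. The letter $C$ denotes absolute constants that may differ from line to line.

## III. THE GEOMETRY OF BELLMAN INEQUALITIES

Suppose that the input is random, so that $Z$ is a random vector with finitely many values in $[-2,2]^N$. Let $c=E\{Z\}$ and $z=Z-c$. We write $|\cdot|$ for the Euclidean norm, and for $v\in\Re^N$ we define

$$\|v\|_p=\big(E|v\cdot z|^p\big)^{1/p},\qquad \|v\|=\|v\|_p+\delta|v|. \tag{3.1}$$

Thus $\|v\|$ measures the uncertainty about $v\cdot Z$. The protocol will enforce the following condition.

**Assumption 3.1: (No Outliers)** *With probability 1, $|v\cdot z|\le R\|v\|$ for all $v\in\Re^N$.*

We begin with the Euclidean case.

**Proposition 3.1:** *Let $v_0,\ldots,v_N$ be distinct points of a Euclidean space. For $x=0,\ldots,N$, there exist scalars $w_x$ with $w_0=0$, vectors $\eta_x$ with $|\eta_x|^2\le2\ln(N+1)$, and subspaces $F_x$ of dimension at most $4\ln(N+1)$, such that for all $y\ne x$ the number*

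$$\sigma_{xy}=w_x-w_y+\eta_x\cdot(v_x-v_y)$$

*is positive and satisfies $\operatorname{dist}(v_x-v_y,F_x)\le2\sigma_{xy}$.*

**Proof:** Let $G$ be a standard Gaussian vector, and consider the convex function

$$f(w)=E\Big\{\max_y\,(w_y+G\cdot v_y)\Big\}-\frac1{N+1}\sum_yw_y.$$

It is unchanged when a constant is added to all the $w_y$, and it is at least $\max_yw_y$ minus the average of the $w_y$. Hence it has a minimizer with $w_0=0$. Ties in the maximum have probability 0, so $f$ is differentiable. Setting its gradient to zero shows that each of the polyhedra

$$P_x=\{\xi\mid w_x+\xi\cdot v_x\ge w_y+\xi\cdot v_y\ \text{ for all }y\}$$

contains $G$ with probability $1/(N+1)$.

Let $G_x$ have the distribution of $G$ conditioned on $P_x$. Let $\eta_x$ be its mean, and let $t_1,t_2,\ldots$ be the eigenvalues of its covariance matrix. The relative entropy of $G_x$ with respect to $G$ is $\ln(N+1)$. Since the Gaussian distribution has the largest entropy for a given covariance,

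$$|\eta_x|^2+\sum_j(t_j-1-\ln t_j)\le2\ln(N+1).$$

Every term of the sum is nonnegative, and a term with $t_j\le1/4$ exceeds $1/2$. Let $F_x$ be spanned by the eigenvectors with $t_j\le1/4$. The bounds on $|\eta_x|$ and $\dim F_x$ follow.

The random variable $w_x-w_y+G_x\cdot(v_x-v_y)$ is nonnegative and has a log-concave density. Its mean is $\sigma_{xy}$, which is therefore positive. Its variance is at least $\operatorname{dist}(v_x-v_y,F_x)^2/4$. The standard deviation of a nonnegative random variable with a log-concave density is at most its mean [BMP63], and this completes the proof. **Q.E.D.**

We now transfer this result to the norm (3.1). Let $e_1,\ldots,e_N$ be the coordinate vectors of $\Re^N$, and let $e_0=0$. The index 0 plays the role of a termination state.

We use Auerbach's lemma: a finite-dimensional normed space has a basis of unit vectors in which each coordinate of a vector is bounded in absolute value by its norm.

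**Proposition 3.2:** *Let Assumption 3.1 hold. There exists $w\in\Re^N$, and for each $x\in X$ there exist a linear functional $\gamma_x$ and a subspace $F_x\subset\Re^N$ of dimension $O(\ln D)$, such that, with $w_0=0$:*

(a) *$|w_x|\le\Lambda\|e_x\|$, and $|\gamma_x(v)|\le\Lambda\|v\|$ for all $v$.*

(b) *For every $y\in X\cup\{0\}$ with $y\ne x$, the number*

$$\sigma_{xy}=w_x-w_y+\gamma_x(e_x-e_y) \tag{3.2}$$

*is positive, and the vector $h_{xy}=(e_x-e_y)/\sigma_{xy}$ is within distance $\Lambda$ of $F_x$ in the norm $\|\cdot\|$.*

**Proof:** We first construct a random linear map $\Omega$ into a Euclidean space. Let $k=(\ln D)^4$, and let $\tau$ range over the powers of 2 in $[1/4,R]$. There are $K=O(\ln D)$ of them. For each $\tau$, draw $\lceil k\tau^p\rceil$ independent copies $z^{\tau,j}$ of $z$. The vector $\Omega v$ consists of $\delta v$ followed by all the numbers $(v\cdot z^{\tau,j})/\tau$.

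The Euclidean norm of the block belonging to $\tau$ is at most its $\ell_p$ norm, whose expected value is at most $2k\|v\|_p$. Hence

$$E|\Omega v|\le A\|v\|,\qquad A=2kK=O\big((\ln D)^5\big). \tag{3.3}$$

Let $\ell$ be the smallest even integer exceeding $8\ln(N+1)$. We claim that for every fixed subspace $V$ of dimension $\ell$,

$$P\big(|\Omega v|\ge\|v\|/4\ \text{ for all }v\in V\big)\ge3/4. \tag{3.4}$$

Fix $v$ with $\|v\|=1$. If $\delta|v|\ge1/2$, then $|\Omega v|\ge1/2$. Otherwise $E|v\cdot z|^p\ge2^{-p}$, and the values of $|v\cdot z|$ in $[1/4,R]$ contribute at least $1/8$ to this expectation. Then for some $\tau$,

$$P(|v\cdot z|\ge\tau)\ge\frac{\tau^{-p}}{32K}.$$

In either case, $|\Omega v|\ge1/2$ with probability at least $1-e^{-k/(32K)}$.

Applying Eq. (3.3) to an Auerbach basis shows that, with probability at least $9/10$, the norm of $\Omega$ on $V$ is at most $10\ell A$. The unit sphere of $V$ has a $1/(40\ell A)$-net with at most $(120\ell A)^\ell$ points. The logarithm of this number is $O(\ln D\ln\ln D)$, while $k/(32K)$ is of order $(\ln D)^3$. A union bound over the net proves Eq. (3.4).

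For each of the finitely many values of $\Omega$, apply Prop. 3.1 to the distinct points $\Omega e_0,\ldots,\Omega e_N$. Denote the resulting objects by $w^\Omega$, $\eta_x^\Omega$, $F_x^\Omega$, and $\sigma_{xy}^\Omega$, and define

$$w=E\{w^\Omega\},\qquad \gamma_x(v)=E\{\eta_x^\Omega\cdot\Omega v\}.$$

The positivity of $\sigma_{x0}^\Omega$ and $\sigma_{0x}^\Omega$ gives $|w_x^\Omega|\le\sqrt{2\ln(N+1)}\,|\Omega e_x|$. Part (a) thus follows from Eq. (3.3) and the bound on $|\eta_x^\Omega|$. Moreover $\sigma_{xy}=E\{\sigma_{xy}^\Omega\}>0$, and

$$E\big\{\operatorname{dist}(\Omega h_{xy},F_x^\Omega)\big\}\le2. \tag{3.5}$$

It remains to replace the random subspaces by a fixed one. Fix $x$. If $N\le\ell$, take $F_x=\Re^N$. Otherwise choose $h_1,\ldots,h_\ell$ from the $N$ linearly independent vectors $h_{xy}$, each time taking one farthest in $\|\cdot\|$ from the span of its predecessors. Let $r_1\ge\cdots\ge r_\ell>0$ be these distances, and let $F_x$ be the span of $h_1,\ldots,h_\ell$. Every $h_{xy}$ is within $r_\ell$ of $F_x$, so it suffices to show that $r_\ell\le\Lambda$.

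By the Hahn-Banach theorem, there is a functional $f_j$ of norm 1 that vanishes on $h_1,\ldots,h_{j-1}$ and has $f_j(h_j)=r_j$. The matrix $B$ with entries $B_{ji}=f_j(h_i)/r_j$ is triangular with unit diagonal. By the choice of $h_j$, its entries lie in $[-1,1]$. Its singular values are therefore at most $\ell$ and have product 1, so at least $\ell/2$ of them are at least $1/\ell$. Consequently, on a subspace of $\Re^\ell$ of dimension $\ell/2$, every Euclidean unit vector $t$ satisfies

$$\Big\|\sum_it_ih_i\Big\|\ge r_\ell\|Bt\|_\infty\ge r_\ell\,\ell^{-3/2}. \tag{3.6}$$

By Eqs. (3.4) and (3.5) and Markov's inequality, some value of $\Omega$ satisfies both $|\Omega v|\ge\|v\|/4$ on $F_x$ and

$$\sum_i\operatorname{dist}(\Omega h_i,F_x^\Omega)\le4\ell.$$

Since $\ell/2>\dim F_x^\Omega$, we can choose $t$ in Eq. (3.6) so that $\Omega\sum_it_ih_i$ is orthogonal to $F_x^\Omega$. The length of this vector then equals its distance from $F_x^\Omega$, which is at most $4\ell$. It follows that $r_\ell\le16\ell^{5/2}\le\Lambda$. **Q.E.D.**

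## IV. A MEASURE OF PROGRESS

Let $H$ denote entropy and $I(\cdot\,;\cdot)$ mutual information, both with natural logarithms. For a random variable $W$ that is a function of $Z$, let

$$\Sigma_W=\delta^2\,\mathrm{Id}+E\{\operatorname{Cov}(Z\mid W)\}.$$

For $\lambda\ge1$ define

$$\Psi_\lambda=\min_W\big[\lambda H(W)+\ln\det\Sigma_W\big], \tag{4.1}$$

where the minimum is over the finitely many partitions of the range of $Z$. Our potential is

$$\Psi=H(Z)+\sum_\lambda\Psi_\lambda, \tag{4.2}$$

with $\lambda$ ranging over the powers of 2 in $[1,R^2]$. The term $\Psi_\lambda$ is designed to register events of probability about $1/\lambda$.

We have $0\le H(Z)=O(D)$ and $N\ln\delta^2\le\Psi_\lambda\le N\ln5$, where the upper bound is obtained with a constant $W$. Thus, as the distribution of $Z$ varies, $\Psi$ stays in an interval of length $O(D\ln D)$.

**Proposition 4.1:** *Let $1\le\lambda\le R^2$, and let $W$ attain the minimum in Eq. (4.1). Then for all $v$ with $\|v\|\le1$,*

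$$v\cdot\Sigma_Wv\le C(\lambda\ln R)^{(2-p)/p}.$$

**Proof:** Let $\sigma^2=v\cdot\Sigma_Wv$ and $V=v\cdot(Z-E\{Z\mid W\})$. Then $\sigma^2=\delta^2|v|^2+E\{V^2\}$, and by Jensen's inequality $E|V|^p\le2^p\le4$.

Fix $t>0$, and suppose that the event $S=\{V>t\sigma\}$ has probability $\pi>0$. Let $W'=(W,1_S)$. Then $H(W')\le H(W)+\pi\ln(e/\pi)$ and $\Sigma_{W'}\preceq\Sigma_W$. Since $E\{v\cdot Z\mid W\}+t\sigma1_S$ is a function of $W'$,

$$v\cdot\Sigma_{W'}v\le\delta^2|v|^2+E\{(V-t\sigma1_S)^2\}\le(1-t^2\pi)\sigma^2.$$

Hence $\ln\det\Sigma_{W'}\le\ln\det\Sigma_W-t^2\pi$. The optimality of $W$ gives $t^2\pi\le\lambda\pi\ln(e/\pi)$, that is, $\pi\le e^{1-t^2/\lambda}$. The same bound holds for $-V$.

Let $t_0^2=3\lambda\ln R$. Integrating the tail bound, we obtain

$$E\{V^21_{|V|>t_0\sigma}\}\le2e(t_0^2+\lambda)R^{-3}\sigma^2\le\sigma^2/2.$$

Therefore $\sigma^2\le1+\sigma^2/2+4(t_0\sigma)^{2-p}$. It follows that either $\sigma\le2$ or $\sigma^p\le16t_0^{2-p}$, and the result holds in both cases. **Q.E.D.**

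Now let $M$ be a message with finitely many values, jointly distributed with $Z$. Let $\Psi(M)$ be the potential of the conditional distribution of $Z$ given $M$, and let

$$\Delta=\Psi-E\{\Psi(M)\}.$$

We write $E$ for expectation under the joint distribution of $(Z,M)$, and $E_0$ for expectation under the product of its marginals. The mean $c$ and the norms (3.1) refer to the distribution before the message.

**Proposition 4.2:** *We have $\Delta\ge0$. Suppose further that Assumption 3.1 holds, that $\Delta\le1$, and that $v$ is a function of $M$ with $\|v\|\le1$. Then for each of the functions $\phi(t)=t$ and $\phi(t)=|t|^p$,*

$$\big|E\{\phi(v\cdot z)\}-E_0\{\phi(v\cdot z)\}\big|\le C(\ln R)^2\Delta^{1/10}. \tag{4.3}$$

**Proof:** The term $H(Z)$ falls in expectation by $I(Z;M)$. For a given $\lambda$, let $W$ attain the minimum in Eq. (4.1), and let

$$r=Z-E\{Z\mid W\},\qquad \Sigma^M=\delta^2\,\mathrm{Id}+E\{rr^{\top}\mid M\}.$$

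The same $W$ may be used in Eq. (4.1) after the message, and its matrix is then at most $\Sigma^M$. Let $t_j$ be the eigenvalues of $\Sigma_W^{-1}\Sigma^M$. Since $E\{\Sigma^M\}=\Sigma_W$, we have $E\{\sum_j(t_j-1)\}=0$. So $\Psi_\lambda$ falls in expectation by at least

$$\lambda I(W;M)+E\Big\{\sum_j(t_j-1-\ln t_j)\Big\}.$$

All these contributions are nonnegative. Thus $\Delta\ge0$, and each contribution is at most $\Delta$. Using $t-1-\ln t\ge t/2-1$ and $\Delta\le1$, we obtain

$$I(Z;M)\le\Delta,\qquad I(W;M)\le\Delta/\lambda,\qquad E\{\max_jt_j\}\le4. \tag{4.4}$$

We will also use the following inequality, valid for any function $f$ of $(W,M)$:

$$|E\{f\}-E_0\{f\}|\le\Big(\sqrt{E\{f^2\}}+\sqrt{E_0\{f^2\}}\Big)\sqrt{I(W;M)}. \tag{4.5}$$

It follows from the Cauchy-Schwarz inequality, since for probability vectors $P$ and $Q$ the sum $\sum_j(\sqrt{P_j}-\sqrt{Q_j})^2$ is at most their relative entropy. The same inequality holds with $Z$ in place of $W$.

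If $\Delta=0$, then $Z$ and $M$ are independent and Eq. (4.3) holds. Otherwise let $\beta=\Delta^{2/5}$. Let $[t]_\tau$ be the projection of $t$ on $[-\tau,\tau]$, and define

$$\phi_1(t)=\phi([t]_1),\qquad \phi_\tau(t)=\phi([t]_\tau)-\phi([t]_{\tau/2}),\quad \tau=2,4,\ldots,$$

up to the first power of 2 that is at least $R$. These $O(\ln R)$ functions add up to $\phi$ on $[-R,R]$. The function $\phi_\tau$ is bounded by $\tau^p$ and has Lipschitz constant at most $2\tau^{p-1}$. For $\tau\ge2$ it vanishes on $[-\tau/2,\tau/2]$. We bound its contribution to Eq. (4.3) in two cases.

If $\tau^p<2/\beta$, Eq. (4.5) for $(Z,M)$ bounds the contribution by $4\sqrt\Delta/\beta=4\Delta^{1/10}$.

If $\tau^p\ge2/\beta$, then $\tau\ge2$. Take the power of 2 with $\beta\tau^p/2<\lambda\le\beta\tau^p$, which lies in $[1,R^2]$. With the corresponding $W$ and $r$, write

$$v\cdot z=Y+V,\qquad Y=v\cdot E\{z\mid W\},\qquad V=v\cdot r.$$

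Here $Y$ is a function of $(W,M)$. By Prop. 4.1, Eq. (4.4), and the inequalities $1/2\le(2-p)/p\le1$,

$$\max\big\{E\{V^2\},\,E_0\{V^2\}\big\}\le C\beta^{1/2}(\ln R)\,\tau^{2-p}. \tag{4.6}$$

Since $E_0|Y|^p\le1$, the event $\{|Y|>\tau/4\}$ has probability at most $16\tau^{-p}$ under the product distribution. Also

$$I(W;M)\le2(\Delta/\beta)\tau^{-p}\le2\tau^{-p}.$$

Applying Eq. (4.5) to the indicator of this event shows that its probability under the joint distribution is at most $C\tau^{-p}$. Applying Eq. (4.5) to $\phi_\tau(Y)$ then gives

$$|E\{\phi_\tau(Y)\}-E_0\{\phi_\tau(Y)\}|\le C\sqrt{\Delta/\beta}\le C\Delta^{1/10}.$$

Finally, both $\phi_\tau(Y+V)$ and $\phi_\tau(Y)$ vanish when $|Y|\le\tau/4$ and $|V|\le\tau/4$. Hence

$$|\phi_\tau(Y+V)-\phi_\tau(Y)|\le2\tau^{p-1}|V|\Big(1_{|Y|>\tau/4}+\frac{4|V|}{\tau}\Big).$$

By Eq. (4.6) and the Cauchy-Schwarz inequality, the expected value of the right-hand side under either distribution is at most $C\beta^{1/4}\ln R=C\Delta^{1/10}\ln R$. Summing over $\tau$ proves Eq. (4.3). **Q.E.D.**

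## V. THE PROTOCOL AND ITS ANALYSIS

We first describe a protocol for inputs drawn from a known distribution. The minimax theorem will then remove the distribution. Let

$$\kappa=\frac{R^{1-p}}2,\qquad \theta=\frac{\kappa}{144\Lambda^2},\qquad s=\big\lceil\Lambda^{5/(p-1)}\big\rceil. \tag{5.1}$$

By the choice of $p$, each of $1/\kappa$, $1/\theta$, and $s$ is $\exp\big(O(\sqrt{\ln D\ln\ln D})\big)$.

The processors maintain a common distribution $\nu$ on the inputs, initially the given one. The mean $c$ and the norms (3.1) always refer to the current $\nu$. Each round consists of the following steps, of which only (c) and (d) use communication.

(a) *Deletion.* Let $\Sigma=\delta^2\,\mathrm{Id}+\operatorname{Cov}(Z)$. If some possible value $Z'$ of $Z$ satisfies $(Z'-c)\cdot\Sigma^{-1}(Z'-c)>R$, condition $\nu$ on $Z\ne Z'$. Repeat, in a fixed order and with $c$ and $\Sigma$ recomputed, until there is no such value.

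(b) *Stopping test.* Let $\rho=\max_{x\in X}\|e_x\|$. If $\rho\le\epsilon/(4R)$, output a possible value of $Z$ and stop.

(c) *Trial cost function.* Select the objects of Prop. 3.2 by a fixed rule, and form

$$Q=c-\theta w-\frac{2\delta}{1-\alpha}\mathbf 1, \tag{5.2}$$

where $\mathbf 1$ is the vector of ones. Each processor broadcasts one bit, saying whether $(TQ)(x)<Q(x)$ at one of its states.

(d) *Description of a control.* The first processor that says yes, if there is one, picks such a state $x$ and a minimizing control. It broadcasts $x$ and $2s$ independent sketches of the control, as defined below.

(e) *Update.* Condition $\nu$ on the bits broadcast in this round. If they have probability zero under $\nu$, output 0 and stop.

Step (a) enforces Assumption 3.1. Indeed, when it ends, the largest possible value $t$ of $|v\cdot z|$ satisfies

$$t^2\le R\,v\cdot\Sigma v\le R\big(\delta^2|v|^2+t\,E|v\cdot z|\big),$$

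so $t\le R\|v\|$.

To define a sketch of a control $u$ at $x$, write $m_y=m_{xy}(u)$ for $y\in X$ and $m_0=1-\sum_{y\in X}m_y$. With sums over $y\ne x$ including $y=0$, let

$$a=e_x-\sum_{y\in X}m_ye_y=\sum_{y\ne x}m_y(e_x-e_y),$$

$$S=\|a\|+\sum_{y\ne x}m_y\sigma_{xy},\qquad b=\frac aS. \tag{5.3}$$

Then $\|b\|\le1$ and $b=\sum_{y\ne x}\pi_yh_{xy}$, where the numbers $\pi_y=m_y\sigma_{xy}/S$ are nonnegative and have sum at most 1.

By Prop. 3.2(b), the processors can fix in advance vectors $f_{xy}\in F_x$ with $\|h_{xy}-f_{xy}\|\le\Lambda$, as well as an Auerbach basis of $F_x$. The vector $f=\sum_{y\ne x}\pi_yf_{xy}$ lies in $F_x$ and has norm at most $1+\Lambda$.

The sender rounds each coordinate of $f$ in this basis to a neighboring integer, randomly and without bias, and obtains $\hat f$. It also draws an index $y$ with probability $\pi_y$, and no index with the remaining probability. The sketch is

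$$\xi=\hat f+(h_{xy}-f_{xy}),$$

with the second term omitted if no index is drawn. It satisfies

$$E\{\xi\mid\text{input}\}=b,\qquad \|\xi\|\le4\Lambda. \tag{5.4}$$

It is specified by the index and $O(\ln D)$ integers of size $O(\Lambda)$, and hence by $O\big((\ln D)^2\big)$ bits.

**Proposition 5.1:** *For problems of the form (2.1)-(2.2), with $N\ge2$ and $\epsilon\in(0,1/2]$, there is a protocol with shared random bits that stops with probability 1 and always outputs a function $J$ with*

$$\|TJ-J\|_\infty\le\epsilon(1-\alpha).$$

*In particular $\|J-J^*\|_\infty\le\epsilon$, and a policy $\mu$ attaining the minimum in $TJ$ satisfies $\|J_\mu-J^*\|_\infty\le2\epsilon$. For every input, the expected number of bits broadcast is at most*

$$n\,D\exp\big(C\sqrt{\ln D\,\ln\ln D}\big).$$

**Proof:** We first show that a round reaching step (c), with the input distributed according to $\nu$, lowers $\Psi$ by a definite amount.

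If a control is described, let $b$ be as in Eq. (5.3), and let $b'$ and $b''$ be the averages of the first and last $s$ sketches. If all processors say no, let $b=b'=b''=-e_x/\rho$, where $x$ attains the maximum in step (b). We claim that in both cases

$$b\cdot z\le-\theta+6\theta\Lambda\|b\|_p. \tag{5.5}$$

In the first case $a\cdot Q>g(x,u)\ge a\cdot J^*\ge a\cdot Z-\delta$. Since $a\cdot\mathbf 1\ge1-\alpha$, Eq. (5.2) gives

$$a\cdot z\le-\theta\,a\cdot w-\delta.$$

By Eqs. (3.2) and (5.3), Prop. 3.2(a), and the bound $|a|\le2$,

$$a\cdot w=S-\|a\|-\gamma_x(a)\ge S-2\Lambda\|a\|_p-4\Lambda\delta.$$

Combining these relations, using $4\theta\Lambda\le1$, and dividing by $S$, we obtain Eq. (5.5).

In the second case $Q\le TQ$, so $Q\le J^*\le Z$. Since $\rho>\epsilon/(4R)$,

$$b\cdot z\le\frac{c(x)-Q(x)}\rho\le\theta\Lambda+\frac8R\le\theta(\Lambda+1).$$

Also $\|b\|_p=1-\delta/\rho\ge1/2$, so Eq. (5.5) holds again.

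Let $M$ consist of the bits broadcast in the round. It determines $b'$ and $b''$. Consider the statistic

$$\Gamma=b'\cdot z+\kappa|b'\cdot z|^p-2\kappa|(b'-b'')\cdot z|^p. \tag{5.6}$$

The last term compensates for the sampling error, whose size may be correlated with $z$. We compare $E\{\Gamma\}$ with $E_0\{\Gamma\}$, using the inequality

$$E|t+\zeta|^p\le|t|^p+2E|\zeta|^p, \tag{5.7}$$

valid for a scalar $t$ and a random variable $\zeta$ of mean zero (cf. [BaE65]). It holds because the derivative of $|t|^p$ is Hölder continuous with exponent $p-1$ and constant $2p$.

Under the joint distribution, condition on the input. Then $z$ and $b$ are fixed, while $b'$ and $b''$ are independent with mean $b$. By Eq. (5.7) and Jensen's inequality, the conditional expectations satisfy

$$E|b'\cdot z|^p\le|b\cdot z|^p+2E|(b'-b'')\cdot z|^p.$$

Since $|b\cdot z|\le R$, we have $\kappa|b\cdot z|^p\le|b\cdot z|/2$. The conditional expectation of $\Gamma$ is therefore at most $b\cdot z+|b\cdot z|/2$. The function $t+|t|/2$ is increasing and subadditive, so Eq. (5.5) yields

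$$E\{\Gamma\}\le-\theta/2+9\theta\Lambda\,E\{\|b\|_p\}. \tag{5.8}$$

Under the product distribution, $z$ may be taken independent of the input and of the sketches. The first term of Eq. (5.6) then has mean zero. By Jensen's inequality and $\|b\|_p\le1$,

$$E_0|b'\cdot z|^p\ge E\{\|b\|_p^p\}\ge E\{\|b\|_p^2\}.$$

Given the input and $z$, the quantity $(b'-b'')\cdot z$ is an average of $s$ independent variables of mean zero. Applying Eq. (5.7) repeatedly and using Eqs. (5.4) and (5.1),

$$2\kappa\,E_0|(b'-b'')\cdot z|^p\le4\kappa s^{1-p}(8\Lambda)^p\le\theta/8.$$

Together with Eq. (5.8), these bounds give

$$E_0\{\Gamma\}-E\{\Gamma\}\ge\frac{3\theta}8+\min_t\,(\kappa t^2-9\theta\Lambda t)=\frac{3\theta}8-\frac{9\theta}{64}>\frac\theta5.$$

The vectors $b'/(8\Lambda)$ and $(b'-b'')/(8\Lambda)$ have norm at most 1. Applying Prop. 4.2 to the three terms of Eq. (5.6), we see that either $\Delta>1$ or $\theta\le C\Lambda^2(\ln R)^2\Delta^{1/10}$. Thus the round lowers $\Psi$ in expectation by at least

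$$\Delta_0=\exp\big(-C\sqrt{\ln D\ln\ln D}\big). \tag{5.9}$$

We next account for the deletions. Imagine an observer who sees all broadcasts and is told, at each deletion, whether $Z$ equals the deleted value. If it does, we say that the run has failed and stop following it. Until then, $\nu$ is the observer's conditional distribution of the input.

Evaluate $\Psi$ and $\ln\det\Sigma$ at the observer's conditional distribution. Neither increases in expectation at a deletion or at a broadcast. For $\Psi$ this is the first assertion of Prop. 4.2. For $\ln\det\Sigma$ it follows from concavity and the law of total covariance.

Suppose that a value $Z'$ of probability $\pi$ is deleted, and let $d=Z'-c$. Since $\Sigma\succ\pi dd^{\top}$, we have $\pi R<1$. Whichever answer the observer receives, the new matrix is at most $(\Sigma-\pi dd^{\top})/(1-\pi)$. Hence $\ln\det\Sigma$ falls by at least

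$$-\ln(1-\pi R)+N\ln(1-\pi)\ge\pi R-2\pi N\ge\pi R/2.$$

Since $\ln\det\Sigma$ stays in an interval of length $O(D)$, the total probability of failure is $O(D/R)=O(1/D)$.

By Eq. (5.9), the expected number of rounds completed before stopping or failure is at most $CD\ln D/\Delta_0$. We cut the protocol off after ten times this many rounds, with output 0. By Markov's inequality, with probability at least $2/3$ it stops in step (b) without having failed.

In that event, Assumption 3.1 places both the output and $Z$ within $\epsilon/4$ of $c$. The output is then within

$$\epsilon/2+\delta+2\delta/(1-\alpha)\le\epsilon$$

of the solution of the unrounded problem. A round uses $n+O\big(s(\ln D)^2\big)$ bits, so the total number of bits never exceeds a bound of the form (1.2) that does not depend on the input distribution.

Fixing the random choices favorably, we obtain, for every distribution on the rounded inputs, a deterministic protocol within this bound that errs with probability at most $1/3$. Here an error means missing the rounded problem's solution by more than $\epsilon/2+\delta$. There are finitely many rounded inputs, and finitely many such protocols with outputs on the grid of values of $Z$. By the minimax theorem, used as in [Yao77], some distribution over these protocols errs with probability at most $1/3$ on every input. The processors sample from it with their shared bits.

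Finally, let $T$ again denote the unrounded mapping. Run the preceding protocol with $\epsilon(1-\alpha)/2$ in place of $\epsilon$, which changes $D$ by a constant factor. Each processor then broadcasts one bit, saying whether the output satisfies $|(TJ)(x)-J(x)|\le\epsilon(1-\alpha)$ at all its states. An accurate output passes this test. If the test fails, the processors start again with fresh random bits, so the expected number of runs is at most $3/2$. The contraction property shows that an output passing the test is within $\epsilon$ of both $J^*$ and $J_\mu$. **Q.E.D.**

If $1/(1-\alpha)$ is polynomial in $N/\epsilon$, then $D=O\big(N\ln N\,\ln(1/\epsilon)\big)$. For a bounded number of processors, Prop. 5.1 then matches the lower bound (2.3) up to a factor $D^{o(1)}$.

## VI. CONCLUDING REMARKS

We have shown that two processors can solve a discounted MDP with communication almost linear in the number of states and almost linear in $\ln\big(1/(\epsilon(1-\alpha))\big)$. The number of controls and the density of the transitions do not enter the bound. Thus the factor $1/(1-\alpha)$ in the communication of value iteration, and the extra factor $N$ in that of linear programming, are not inherent in the problem.

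The result concerns communication only. The protocol manipulates distributions over inputs and is selected by a minimax argument, and we do not know how to implement it in polynomial time. It is also sequential. Delays do not affect its output or its number of bits, but each message must be received before the next is formed, so it is not totally asynchronous in the sense of [BeY10]. The proof uses the linearity of the Bellman inequalities and does not cover minimax problems.

It remains to determine whether the factor $D^{o(1)}$ can be made polylogarithmic, and how far the factor $n$ can be reduced when there are many processors.
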